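# On the Characterization of the Fisher-Consistent Losses for Which Multiclass Boosting Is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex losses appeal to users of boosting because they limit the influence of outliers. Neykov, Liu and Cai (2016) described a class of multiclass losses for which every stationary point of the conditional risk determines the Bayes rule. They gave a boosting algorithm for this class and left open its consistency over weak learners of finite VC dimension. We show that, with three or more classes and under regularity conditions on the loss, the algorithm is consistent if and only if the loss is convex. For each non-convex loss, including their LogLog loss, we construct a distribution and a VC class with dense span on which every population iterate stays bounded away from the Bayes risk. No stopping rule with a given sublinear budget avoids the failure in samples. We also show that averaging the example weights along the boosting path restores consistency for every loss in the class.

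**Keywords:** Boosting, Bayes Consistency, Fisher-Consistency, Multiclass Classification, Non-Convex Losses

## 1. Introduction

Consider predicting a label $C\in\{1,\dots,n\}$ from a predictor $X$, where $(C,X)$ has an unknown distribution $\mathscr P$. Margin-vector methods replace the misclassification rate by the risk

$$L(F)=\mathbb E\,\phi\{F_C(X)\},\qquad F(x)\in E:=\Big\{v\in\mathbb R^n:\sum_j v_j=0\Big\}. \tag{1}$$

Boosting decreases an empirical version of (1) by adding one weak learner at a time. Fisher consistency says that the minimizer of (1) yields the Bayes rule. Consistency of boosting is the stronger statement that the greedy iterates do.

For two classes and convex losses, consistency was established by Zhang and Yu (2005), Bartlett and Traskin (2007) and Telgarsky (2013), among others. Zou et al. (2008) proved Fisher consistency of (1) for convex losses with many classes. Convex losses are sensitive to label noise (Long and Servedio, 2010), which has motivated non-convex ones (Masnadi-Shirazi and Vasconcelos, 2008). Li and Bradic (2018) study the consistency of a two-class algorithm for non-convex losses whose conditional risk has a single critical point.

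Neykov et al. (2016) proposed a way to dispense with such uniqueness. For their losses, the class probabilities can be read off from *any* critical point of the conditional risk, so local minima appear harmless. Their algorithm drives the gradient along every weak learner to zero. If the weak learners have dense span, it is natural to expect consistency, and their paper closes by posing this problem for classes of finite VC dimension.

We show that for $n\ge3$ this expectation fails for every regular non-convex loss. The gradient tends to zero weakly, but it need not become small pointwise. The iterates can pass through an infinite sequence of strict local minima over growing subspaces, while the misclassified set keeps moving to finer scales. The failure is not caused by a poor span, as in the SAMME example of Mukherjee and Schapire (2013), or by overfitting.

Related phenomena occur in dissipative models of microstructure (Ball et al., 1991). Park and Pego (2023) construct non-convergent double-well gradient flows. Their examples are unstable and have equilibria as limit points, whereas ours must survive sampling noise and avoid pointwise equilibria.

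Section 2 states the characterization and gives a consistent modification of the algorithm. Section 3 describes the counterexample, including a general theorem on the paths that boosting over a VC class can be made to follow. Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2. Consistency for a general class of loss functions

### 2.1 Losses and Weak Learners

Let $\mu$ be the law of $X$, and put $w_j(x)=\mathbb P(C=j\mid X=x)$, $\omega=-\phi'$ and $\ell_w(v)=\sum_jw_j\phi(v_j)$. At a critical point of $\ell_w$ on $E$ the products $w_j\omega(v_j)$ are all equal. Hence $\operatorname{argmin}_j\omega(v_j)$ is a Bayes class.

**Assumption 2.1**

i. $\phi\in C^3$ has bounded derivatives of orders one to three, $\omega>0$, and $\omega(x)e^{-x}$ is strictly decreasing.

ii. $\phi$ is bounded below and unbounded above.

iii. $\phi''>0$ on $[0,\infty)$, and $\phi''$ has finitely many zeros in each bounded interval.

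Parts i and ii give conditions (6) and (12) of Neykov et al. (2016) under the sum-to-zero constraint. Part iii confines any non-convexity to negative margins. The logistic loss satisfies the assumption. So does the non-convex LogLog loss $\phi(x)=\log\log(e^{-x}+e)$, which is analytic and has $\phi''/\omega=e^{x+1}/(1+e^{x+1})-\omega$.

A weak learner is a classifier $G$. It is encoded as $F_G=e_G-\mathbf 1/n$, where $e_1,\dots,e_n$ is the standard basis, and we put $z_G=\mathbb 1\{G(X)=C\}-1/n$.

**Definition 2.1** A distribution and a countable bag $\mathcal G$ of weak learners form an *admissible pair* if:

- $\min_jw_j>0$ almost surely;
- $\mathcal G$ is closed under cyclic shifts of the labels;
- the sets $\{G=j\}$ form a VC class;
- the span of the $F_G$ is dense in $L^1(\mu;E)$.

Let $\widehat{\mathbb E}$ denote the mean over an i.i.d. sample of size $N$.

**Algorithm 1** (Neykov et al., 2016)

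1. Set $F^{(0)}=0$.
2. Given $F=F^{(m)}$, choose $G\in\mathcal G$ and $\beta\ge0$ to maximize
$$Q(G,\beta)=\widehat{\mathbb E}\big[(1-e^{-\beta z_G})\,\omega(F_C+\beta z_G)\big],$$
and set $F^{(m+1)}=F+\beta F_G$.
3. Classify by $\operatorname{argmin}_j\omega(F_j^{(m)})$.

We write $\mathcal E(F)$ for the excess of this rule's misclassification rate over the Bayes risk.

### 2.2 The Characterization

Fix a budget $M_N\to\infty$ with $M_N=o(N)$. We call Algorithm 1 *consistent* if $\min_{m\le M_N}\mathcal E(F^{(m)})\to0$ in probability for every admissible pair. When this holds, a stopping time chosen on held-out data is consistent. When it fails, every stopping rule within the budget fails.

**Theorem 2.1** *Let $n\ge3$ and let $\phi$ satisfy Assumption 2.1. Then Algorithm 1 is consistent if and only if $\phi$ is convex.*

*More precisely, if $\phi$ is not convex, there are an admissible pair, an $\varepsilon>0$ and a sequence of sample sizes along which*
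$$\mathbb P\Big\{\min_{m\le M_N}\mathcal E(F^{(m)})\ge\varepsilon\Big\}\to1 .$$
*The algorithm run on $\mathscr P$ itself has $\mathcal E(F^{(m)})\ge\varepsilon$ for all $m$. In this pair the class probabilities are bounded away from zero, the bag is closed under all permutations of the labels, and its VC dimension is at most an absolute constant.*

**Remark 2.1** The negative statement holds however ties in step 2 are broken. It also holds if step 3 is replaced by $\operatorname{argmax}_jF_j^{(m)}$.

### 2.3 A Consistent Rule for Non-Convex Losses

The stationarity equations are nonlinear in $F$ but linear in the weights $\omega(F_j)$. Averaging the weights can therefore turn weak convergence into strong convergence, as in the Banach–Saks theorem.

**Algorithm 2**

1. Run steps 1 and 2 of Algorithm 1 on half of the sample.
2. For each non-empty $I\subseteq\{1,\dots,\lfloor\log_2N\rfloor\}$, form the classifier $\operatorname{argmin}_j\sum_{m\in I}\omega(F_j^{(m)})$.
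3. Return the one with the fewest errors on the other half.

**Theorem 2.2** *Let $n\ge2$ and let $\phi$ satisfy parts i and ii of Assumption 2.1. For every admissible pair, the misclassification rate of Algorithm 2 converges in probability to the Bayes risk.*

## 3. Construction of the Counterexample

### 3.1 Two Local Minima

With three or more classes, non-convexity always produces a symmetric double well. We call a local minimum *nondegenerate* if its Hessian is positive definite.

**Proposition 3.1** *Let $n\ge3$, and let $\phi$ be non-convex and satisfy Assumption 2.1. There is a positive probability vector $w$ with $w_1=w_2$ such that $\ell_w$ has a nondegenerate local minimum $\mathbf a=(a_1,a_2,a_3,\dots,a_3)$ on $E$, with $a_1\ne a_2$ and $a_3>0$.*

Exchanging $a_1$ and $a_2$ gives a second minimum $\mathbf a'$.

### 3.2 Descent Through Nested Subspaces

We first study an idealized descent in which real-valued directions become available one at a time. For a space $W$ of real functions, let $\mathbf W$ be the space of $E$-valued functions with coordinates in $W$.

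**Definition 3.1** Let $W'=W\oplus\mathbb Ru$ be a finite-dimensional space of simple functions. A *stable step* from $f\in\mathbf W$ to $f'\in\mathbf W'$ is a continuous family of *states* $f^\theta\in\theta u+\mathbf W$, indexed by a compact convex neighborhood $\Theta$ of $0$ in $E$, such that:

i. $f^0=f$, and each $f^\theta$ is a critical point of $L$ on $\theta u+\mathbf W$;

ii. the Hessian of $L$ at each $f^\theta$ is positive definite on $\mathbf W'$;

iii. $\Lambda(\theta):=L(f^\theta)$ exceeds $\Lambda(0)$ on $\partial\Theta$, and $f'$ is the state minimizing $\Lambda$.

A *stable chain*, on a probability space $\Omega$ with class probabilities $w$, is an infinite sequence of stable steps from $f_{l-1}$ to $f_l$. It starts at $f_0=0$, with $W_0$ the constants and $W_l=W_{l-1}\oplus\mathbb Ru_l$. Each $u_l$ must be rational-valued, and $\bigcup_lW_l$ must be closed under products and dense in $L^1$.

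By the implicit function theorem, $\Lambda$ has a positive definite Hessian. Thus each $f_l$ is a nondegenerate local minimum on $\mathbf W_l$.

**Theorem 3.2** *Under the hypotheses of Proposition 3.1, there are a stable chain with $w$ bounded away from zero, an index $l_0$ and an $\varepsilon_1>0$ with the following properties.*

*i. For each state $f$ of each step $l>l_0$, there is a set of probability at least $\varepsilon_1$ on which $w_3\ge\max_{j\ne3}w_j+\varepsilon_1$, yet no vector within $\varepsilon_1$ of $f(x)$ is assigned class 3 by either $\operatorname{argmin}_j\omega(v_j)$ or $\operatorname{argmax}_jv_j$.*

*ii. For each $l$, two atoms with different unique Bayes classes are not separated by $W_l$.*

In this chain the score at each point wanders between $\mathbf a$ and $\mathbf a'$, following an urn process. The process has linear regressions, which keep the gradient orthogonal to its increments. It also mixes, which makes the gradient almost orthogonal to every function of its remote past. The increments and the remote past together eventually span everything.

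### 3.3 Realization by Weak Learners

For a set $S$ and labels $a,b$, let $G_{S,a,b}$ predict $a$ on $S$ and $b$ elsewhere. Learners of this form can make Algorithm 1 follow any stable chain.

**Theorem 3.3** *Let $n\ge3$ and let $\phi$ satisfy Assumption 2.1. Fix a stable chain, an index $l_0$ and $\varepsilon>0$. There are an admissible pair and an integer $m_0$ with the following properties.*

*i. The predictor space contains $\Omega\times[0,1)$, which carries a multiple of the product measure and the class probabilities of the chain. Elsewhere the class probabilities are uniform.*

*ii. The bag consists of all $G_{S,a,b}$ with $S$ in a sequence of sets whose measures tend to zero. Its VC dimension is at most an absolute constant. Each $S$ depends on $x\in\Omega$ through finitely many $u_l$.*

*iii. With probability tending to one along a sequence of sample sizes, each $F^{(m)}$ with $m_0\le m\le M_N$ is within $\varepsilon$ of some state of some step $l>l_0$, on all but an $\varepsilon$-fraction of $\Omega\times[0,1)$. For the algorithm run on $\mathscr P$, this holds for all $m\ge m_0$.*

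Each direction $u_l$ is represented by many learners with small sets $S$. Their smallness delays the direction until the previous step is complete. Their overlap on an auxiliary region forces their coefficients to move together.

## 4. Discussion

For the losses considered here, recovery of the Bayes rule at every stationary point does not make boosting consistent. With three or more classes, convexity is necessary and sufficient. The path of a non-convex booster nevertheless contains enough information, and Algorithm 2 extracts it without any global minimization.

Our bag is built for the distribution, and the excess risk is a small constant that we have not quantified. The theorem rules out a guarantee based on VC dimension and density, but it does not decide whether a particular bag, such as trees of fixed size, can fail. It also makes no claim about two classes, or about the alternatives to the sum-to-zero constraint considered by Neykov et al. (2016).

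## Appendix A. Proofs

Throughout, $c$ denotes a positive constant that may change from line to line, and $\|\cdot\|$ is the $L^2$ norm. For the law on which the algorithm is run, define the edge
$$\gamma(F)=\sup_G\mathbb E[z_G\,\omega(F_C)].$$
The encodings of the cyclic shifts of a learner sum to zero. Hence every derivative of the risk along an $F_G$ is at most $n\gamma$ in absolute value. Part i of Assumption 2.1 gives $\phi(x)-\phi(x+s)\ge(1-e^{-s})\omega(x+s)$ for all $s$. Together with a Taylor expansion of $Q$, this yields

$$L(F)-L(F+\beta F_G)\ge Q(G,\beta),\qquad \max Q\ge c\gamma^2 . \tag{2}$$

In particular, the sum of the squared edges along a run is bounded by a constant. Hats denote empirical quantities.

### A.1 Theorems 2.1 and 2.2

**Lemma A.1** *Fix an admissible pair and assume parts i and ii of Assumption 2.1. The functions with $L(F)\le\phi(0)+1$ are uniformly tight. There is a constant $\bar\beta$ such that, for each fixed $M$ and with probability tending to one, the first $M$ iterates have $L\le\phi(0)+1$ and step sizes at most $\bar\beta$.*

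**Proof** Where $\min_jF_j<-K$, the conditional risk exceeds $\inf\phi$ by at least $\{\phi(-K)-\inf\phi\}\min_jw_j$. Since $\sum_jF_j=0$, tightness follows. Consequently there are $K,p>0$ such that $\mathbb P(|F_C|\le K,\ G\ne C)\ge2p$ for all such $F$ and all $G$.

The function $e^s\omega(-s)$ is increasing, and it is unbounded because $\phi$ is unbounded. We can therefore choose $\bar\beta$ so that
$$\sup\omega<p\inf_{|x|\le K+1}(e^{\beta/n}-1)\,\omega(x-\beta/n)\qquad\text{for }\beta>\bar\beta .$$

Let $\mathcal F_m$ consist of the sums of $m$ learners with coefficients in $[0,\bar\beta]$. The covering bounds for VC classes show that $\mathcal F_m$ is totally bounded in $L^1(\mu)$. They also show that empirical means of any continuous function of $(F_C,z_G)$ converge uniformly over $\mathcal F_m\times\mathcal G$ (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6).

Thus, with probability tending to one, $F^{(m)}\in\mathcal F_m$ implies $L(F^{(m)})\le\phi(0)+1$ and $\widehat{\mathbb P}(|F_C^{(m)}|\le K+1,\ G\ne C)\ge p$ for all $G$. Then $Q<0$ for $\beta>\bar\beta$, so $F^{(m+1)}\in\mathcal F_{m+1}$. Induction finishes the proof. ∎

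For a positive vector function $\psi$, let $r(\psi)$ be the projection of $(w_j\psi_j)_j$ on $E$. Then $r(\omega(F))$ is the negative $L^2$ gradient of $L$. If $a=\operatorname{argmin}_j\psi_j$ and $b$ is a Bayes class, then $(w_b-w_a)\psi_a\le w_b\psi_b-w_a\psi_a$. So for every $\delta>0$, the excess risk of $\operatorname{argmin}_j\psi_j$ is at most

$$\mu(\min_j\psi_j<\delta)+2\|r(\psi)\|/\delta. \tag{3}$$

**Proof of Theorem 2.1** Suppose that $\phi$ is convex. We adapt a standard argument for greedy methods (Jones, 1987; Zhang and Yu, 2005). On the event of Lemma A.1, monotonicity of $\omega$ gives
$$0\le Q\le\widehat{\mathbb E}\big[(1-e^{-\beta z_G})\omega(F_C)\big]\le\beta\hat\gamma-c\beta^2 .$$
Hence $\beta_m=O(\hat\gamma_m)$ and $\sum_{i<m}\beta_i=O(\sqrt m)$.

For a fixed $\bar F$ in the span, convexity now gives $\hat L(F^{(m)})-\hat L(\bar F)\le O(\hat\gamma_m\sqrt m)$. Since $\sum\hat\gamma_m^2=O(1)$, we have $\min_{1\le m\le M}m\hat\gamma_m^2=O(1/\log M)$. By monotonicity of $\hat L$, uniform convergence and density, $L(F^{(M)})$ approaches $\inf_{L^1}L$ in probability as $N\to\infty$ and then $M\to\infty$. A gradient step shows that $\|r(\omega(F))\|^2=O(L(F)-\inf L)$. Tightness and (3) give consistency.

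Suppose that $\phi$ is not convex. Apply Theorem 3.3 to the chain of Theorem 3.2, with $\varepsilon=\varepsilon_1/2$. Part i of Theorem 3.2 bounds the excess risk below for $m\ge m_0$.

For $m<m_0$, the classifier is a function of $m_0$ indicators $\mathbb 1_S$. Since $\mu(S)\to0$, these classifiers form a compact set for convergence in measure. By part ii of Theorem 3.2, none of them is Bayes. Their excess risks are therefore bounded below as well. ∎

**Proof of Theorem 2.2** Fix $k$. The set $\{r(\omega(F)):F\in\mathcal F_m\}$ is totally bounded in $L^1$, and gradients are uniformly bounded. By density of the span, there is a $\delta_m>0$ such that any gradient with population edge at most $\delta_m$ has inner product at most $1/k$ with every member of this set.

Since $\sum\hat\gamma_m^2=O(1)$, there are deterministic times $0=T_0<T_1<\dots<T_k$ with the following property. With probability tending to one, each interval $(T_{i-1},T_i]$ contains an index $m_i$ whose iterate has population edge at most $\delta_{T_{i-1}}$.

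Put $\psi=k^{-1}\sum_i\omega(F^{(m_i)})$. Linearity of $r$ gives $\|r(\psi)\|^2=O(1/k)$. By tightness and Markov's inequality, the first term of (3) tends to zero with $\delta$, uniformly in $k$. So the best candidate has excess risk tending to zero in probability. Hoeffding's inequality and a union bound over at most $N$ candidates transfer this to the selected one. ∎

### A.2 Proposition 3.1

**Proof of Proposition 3.1** Let $x_*=\sup\{x:\omega'(x)>0\}<0$. Then $\omega$ increases strictly just left of $x_*$ and decreases strictly to $0$ on $[x_*,\infty)$. For $x\le x_*$ with $\omega(x)\le\omega(x_*)$, define $y(x)\ge x_*$ by $\omega(y(x))=\omega(x)$, and put $z(x)=-\{x+y(x)\}/(n-2)$.

The point $\mathbf a=(x,y,z,\dots,z)$ is critical for $w_j\propto1/\omega(a_j)$, and $w_1=w_2$. Put $h=\phi''/\omega$. The Hessian is proportional to $\sum_jh(a_j)v_j^2$. If $h(y),h(z)>0$, it is positive definite on $E$ exactly when

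$$1+\frac{h(x)}{h(y)}+(n-2)\frac{h(x)}{h(z)}>0. \tag{4}$$

Suppose first that $\omega(x')\ge\omega(x_*)$ for some $x'<x_*$. Take $x$ slightly to the right of the largest such $x'$. Then $y(x)$ is slightly to the right of $x_*$, so $z>0$ and all three values of $h$ are positive.

Otherwise $\pi(x)=\omega(z(x))/\omega(x)$ is defined and continuous on $(-\infty,x_*]$. Fix $K>\max\{1,1/\pi(x_*)\}$. Since $\omega$ is integrable at $+\infty$ but not at $-\infty$, some $x_1<x_*$ satisfies $\omega(x_1)>K\omega(|x_1|/(n-1))$. Then $y(x_1)<|x_1|/(n-1)<z(x_1)$, and so $\pi(x_1)<1/K$.

Let $x_2$ be the first zero of $z$ to the right of $x_1$, or $x_*$ if there is none. At a zero of $z$ we have $y>0$ and $\pi>1$. In either case $\pi(x_2)>\pi(x_1)$.

On $(x_1,x_2)$ we have $z>0$, and $h(y)>0$ outside a finite set. Off that set $y'=h(x)/h(y)$, so $(\log\pi)'$ equals $h(z)/(n-2)$ times the left side of (4). This derivative is positive somewhere. ∎

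### A.3 Theorem 3.2

**Proof of Theorem 3.2** We use a finite measure and normalize it at the end. We choose a small rational $s>0$, then a small $\vartheta>0$, then a large $t_0$. Implied constants do not depend on $t_0$.

*Step 1: the urn.* Draw $p\sim\mathrm{Beta}(\vartheta,\vartheta)$, and mark each of $K$ balls independently with probability $p$. If $k$ balls are marked, put $\xi=2k/K-1$, and let $\nu_K$ be its law. This law is symmetric, gives mass at least $c/K$ to each grid point, and satisfies $\int(1-x^2)\,d\nu_K\le2\vartheta$.

An up move adds a ball, marked with probability $(k+\vartheta)/(K+2\vartheta)$. A down move deletes a uniformly chosen ball. These moves carry $\nu_K$ to $\nu_{K+1}$ and back, and each is the time reversal of the other. A down move preserves the conditional mean of $\xi$. An up move multiplies it by $1-2\vartheta/\{(K+1)(K+2\vartheta)\}$. Both preserve the space of polynomials of degree at most two. This structure is classical (see Diaconis et al., 2008).

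For $t\ge t_0$, choose integers with $|K_{t+1}-K_t|=1$ and $|K_t-t^{10/21}|\le2$. Let $\xi_t\sim\nu_{K_t}$ be the resulting Markov chain. It has two properties.

- **(U1)** For all $i,i',t$, the mean $\mathbb E[\xi_i\mid\xi_t]$ is a multiple of $\xi_t$, and $\mathbb E[\xi_i\xi_{i'}\mid\xi_t]$ is a polynomial of degree at most two.
- **(U2)** For $5t/4\le t'\le3t$, the transition probabilities from time $t$ to time $t'$ equal $\{1+O(t^{-10})\}\nu_{K_{t'}}$.

Property (U1) follows from the one-step facts and the Markov property. For (U2), run two copies independently until they meet, and together afterwards. They stay ordered, so their expected distance at time $t'$ is $O(\exp(-ct^{1/21}))$. The grid spacing and the lower bound on $\nu_K$ cost only polynomial factors.

*Step 2: reference states.* Take two unit-mass copies of the path space, called *sheets*. Sheet 1 has the probabilities $w^{(1)}$ of Proposition 3.1. Sheet 2 has $w^{(2)}=(1-s^2)\mathbf 1/n+s^2e_3$. Put $s_1=1$ and $s_2=s$, and let $\varsigma$ equal $s_k$ on sheet $k$. On $E^3$, define
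$$J_\nu(A^{(1)},A^{(2)},B)=\sum_k\int\ell_{w^{(k)}}(A^{(k)}+s_kxB)\,d\nu(x).$$

For $s=0$ and $\nu$ uniform on $\{\pm1\}$, the point $((\mathbf a+\mathbf a')/2,\,0,\,(\mathbf a-\mathbf a')/2)$ is a nondegenerate minimum. For small $s$ and $\vartheta$, each $J_{\nu_K}$ therefore has a unique critical point nearby.

Exchanging coordinates 1 and 2 while changing the sign of $B$ preserves $J_{\nu_K}$. The critical point thus has the form $(A_K,R_K\mathbf b)$, where $\mathbf b=e_1-e_2$ and $|R_K|\ge c$. We view $A_K$ as a function that is constant on each sheet. Symmetry of $\nu_K$ gives $A_K^{(2)}=O(s^2)$. A down move is mean-preserving and has size $O(1/K)$, so $A_K$ and $R_K$ change by $O(K^{-2})$ when $K$ changes by one.

Choose a rational $R_K'$ within $K^{-3}$ of $R_K$, and put
$$Z_t=R'_{K_t}\xi_t,\qquad F_t=A_{K_t}+\varsigma Z_t\mathbf b .$$
On sheet 2 the unique Bayes class is 3, and the third score of $F_t$ is $O(s^2)$. Where $|\xi_t|\ge1/2$, one of the first two scores is at least $cs$. Since $\omega'<0$ near zero, part i of the theorem holds for all states that are uniformly close enough to some $F_t$.

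*Step 3: the spaces.* We list functions $d_i$ on the sheets, each with a strength $\kappa_i$ and a target in $E$.

- The functions $d_{-2},d_{-1}$ are the indicators of the two sheets, and $d_0=\varsigma Z_{t_0}$. They have a large strength $\Gamma$. Their targets are $A^{(1)}_{K_{t_0}}$, $A^{(2)}_{K_{t_0}}$ and $\mathbf b$.
- For $t=t_0,t_0+1,\dots$ in turn, we append $K_t$ copies of $\varsigma(Z_{t+1}-Z_t)/K_t$. Each has strength $K_t^{-3.2}$ and target $\mathbf b$.

The strengths are summable, because $\sum_tK_t^{-2.2}<\infty$.

For each $i$, add to the space a pair of atoms $P_i=\{P_i^+,P_i^-\}$. Each atom has mass $n\kappa_i/\{\phi''(0)\iota^2\}$, where $\iota>0$ is a small rational. If the target is $v$, the class probabilities on $P_i^\pm$ are proportional to $1/\omega(\pm\iota v_j)$. Put
$$\tilde d_i=d_i+\iota(\mathbb 1_{P_i^+}-\mathbb 1_{P_i^-}).$$

Let $\alpha_i\in E$ be the coefficient of $\tilde d_i$, and minimize the risk on $P_i$ locally over the coefficient of $\mathbb 1_{P_i}$. Up to a constant, the result is $\kappa_i\Pi_i(\alpha_i)$, where $\Pi_i$ and its gradient vanish at the target. As $\iota\to0$, its Hessian tends to $2I$ on bounded sets. We fix $\iota$ so that $I\preceq\nabla^2\Pi_i\preceq3I$ on a ball containing all values of $\alpha_i$ used below.

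Finally add one atom of mass $\Gamma^2$, with class probabilities that make the overall label distribution uniform. For large $\Gamma$ these probabilities are nearly uniform.

We first adjoin
$$\mathbb 1_{P_{-2}},\ \mathbb 1_{P_{-1}},\ \mathbb 1_{P_0},\ \tilde d_{-2},\ \tilde d_{-1},\ \tilde d_0,\ d_{-2},\ d_{-1}.$$
For $i\ge1$ we then adjoin $\mathbb 1_{P_i}$ followed by $\tilde d_i$. We also maintain a partition of the sheets into *cells* whose indicators lie in the space. After the last copy belonging to $t$, we split cells one at a time until the partition is generated by the sheet and by the $\xi_{t'}$ with $t'\le t/2$.

The union of the spaces is the algebra generated by the path cylinders on each sheet and the atoms $P_i^\pm$. It is dense. For large $i$, the atoms $P_i^+$ and $P_i^-$ prove part ii. It remains to check that the steps are stable and stay near the $F_t$.

*Step 4: the elementary steps.* Adjoining $\mathbb 1_{P_i}$ splits a set on which the score is constant and near zero. Both parts have nearly uniform label distributions. The risk on them is a sum of two locally strongly convex functions with minima near zero, so the step is stable.

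While $\tilde d_{-2},\tilde d_{-1},\tilde d_0$ are adjoined, the risk is the sum of three parts: a strongly convex term of order $\Gamma^2$ in the constant coefficient, the terms $\Gamma\Pi_i$, and a remainder bounded in $C^2$. These steps are stable for large $\Gamma$, and they end within $O(1/\Gamma)$ of the targets.

When a sheet indicator is adjoined, $\Lambda(\theta)-\Lambda(0)$ converges, as $\Gamma\to\infty$, to the change in risk caused by adding $\theta$ to $F_{t_0}$ on that sheet. This limit is strongly convex on a fixed small ball, with minimizer $O(K_{t_0}^{-3})$. So these two steps are stable too. Afterwards $P_{-2}$, $P_{-1}$ and the heavy atom decouple from the sheets.

*Step 5: estimates for the later steps.* Suppose the latest increment belongs to $t$, and put $K=K_t$. On the sheets, the score is $g+\sum_{i\ge0}\alpha_id_i$, with $g$ constant on cells. After the other coefficients are eliminated, $L$ is the risk on the sheets plus $\sum\kappa_i\Pi_i(\alpha_i)$, up to a constant.

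Put $\|\alpha\|_*^2=\sum\kappa_i|\alpha_i|^2$. The increment $Z_{t'+1}-Z_{t'}$ is $O(K_{t'}^{-1})$, and its mean given the past is $O(K_{t'}^{-2})$. Moreover $t=O(K^{2.1})$ and $\sum_{t'\le t}K_{t'}^{-2}=O(K^{0.1})$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give

$$\Big\|\sum\alpha_id_i\Big\|=O(K^{0.15})\|\alpha\|_*,\qquad\Big\|\sum\alpha_id_i\Big\|_\infty=O(K^{1.15})\|\alpha\|_* . \tag{5}$$

Define a reference point by $\alpha_i=\mathbf b$ and $g=A$. Here $A$ interpolates $A_{K_t}$ and $A_{K_{t+1}}$ so that the resulting score $F^\circ$ is a convex combination of $F_t$ and $F_{t+1}$.

By (U1) and the equations $\nabla J=0$, the gradient at $F_t$ annihilates every $\varsigma\xi_iv$ with $v\in E$, up to the rounding of $R_K$. By (U2) it almost annihilates functions of the cells. The same holds at $F_{t+1}$, and interpolation adds a pointwise error $O(K^{-2})$. Thus the derivative of $L$ at the reference point, in a direction $(g,\alpha)$, is

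$$O(K^{-2})\|g\|+O(K^{-1.85})\|\alpha\|_* . \tag{6}$$

Next let $\mathcal H(v)$ be the Hessian of the risk on the sheets, in the direction $v=g+\sum\alpha_id_i$. One of $K_t,K_{t+1}$ is even. The argument is the same in both cases, so suppose it is $K_t$, and evaluate $\mathcal H$ at the unrounded $F_t$.

On sheet $k$, put $\Sigma_k(x)=\mathbb E[vv^T\mid\xi_t=x]$. We claim that, up to errors $O(K^{-2})(\|g\|^2+\|\alpha\|_*^2)$,

$$\Sigma_k(x)=\frac{1+x}2\,\Sigma_k(1)+\frac{1-x}2\,\Sigma_k(-1)+s_k^2(1-x^2)\,\Sigma^\circ, \tag{7}$$

with the same matrix $\Sigma^\circ$ on both sheets. By (U1), the products $\xi_i\xi_{i'}$ contribute $s_k^2$ times a common quadratic. By (U2), the terms $gg^T$, and $g\xi_i$ for $i\le3t/4$, contribute constants. For $i>3t/4$, (U2) lets us replace $g$ by its mean, and (U1) makes the contribution affine. The coefficients of the $\xi_i$ have total size $O(K^3)\|\alpha\|_*$, so the mixing errors are as claimed.

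Let $H_k(x)$ be the diagonal Hessian of the conditional risk on sheet $k$ when $\xi_t=x$, and put
$$H_k^\pm=\int\frac{1\pm x}2H_k\,d\nu_K,\qquad H^\circ=\sum_ks_k^2\int(1-x^2)H_k\,d\nu_K .$$
Solving (7) for $\Sigma^\circ$ at $k=1$, $x=0$ gives, with the same errors,

$$\mathcal H(v)=\sum_{k,\pm}\langle H_k^\pm,\Sigma_k(\pm1)\rangle-\tfrac12\langle H^\circ,\Sigma_1(1)+\Sigma_1(-1)\rangle+\langle H^\circ,\Sigma_1(0)\rangle . \tag{8}$$

Each $H_k^\pm$ is close to half the Hessian at $\mathbf a$, $\mathbf a'$ or $0$. It is therefore positive definite on $E$, uniformly in small $\vartheta$. Since $H^\circ=O(\vartheta)$, the first two terms of (8) have a nonnegative sum.

The entries $H^\circ_{jj}$ with $j\ge3$ are positive. We show that the other two are $O(1/K)$. Put
$$\psi_j(x)=\sum_ks_kw_j^{(k)}\phi'(A_{K,j}^{(k)}+s_kR_Kb_jx).$$
Stationarity in $B$ says that $\mathbb E[\xi\psi_j(\xi)]$ does not depend on $j$. It vanishes for $j=3$, and hence for all $j$.

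Obtain $\xi'$ from $\xi\sim\nu_K$ by an up move followed by a down move. The pair is exchangeable with linear regression, so
$$\mathbb E\big[\{\psi_j(\xi')-\psi_j(\xi)\}(\xi'-\xi)\big]=0 .$$
Also $|\xi'-\xi|$ equals $2/K$ with conditional probability $(1-\xi^2)/2+O(1/K)$, and is zero otherwise. Therefore $\mathbb E[(1-\xi^2)\psi_j'(\xi)]=O(1/K)$. The left side is $R_Kb_jH^\circ_{jj}$, which proves the claim for $j=1,2$.

Since $\nu_K\ge c/K$ on the grid, equivalence of norms on quadratics gives $\operatorname{tr}\Sigma_1(0)=O(\|v\|^2)$, up to the errors in (7). Hence
$$\mathcal H(v)\ge-O(K^{-1})(\|v\|^2+\|g\|^2+\|\alpha\|_*^2).$$
Separately, (U2) and the positivity of $H_k^++H_k^-$ give
$$\mathcal H(v)\ge c\|g\|^2-O(1)\Big\|\sum\alpha_id_i\Big\|^2 .$$

Now consider the convex set
$$\mathcal B=\{\|\alpha-\mathbf b\|_*\le10K^{-1.6},\ \ \|g-A\|_\infty\le K^{-0.4}\}.$$
On it $|\alpha_i-\mathbf b|\le20$. By (5), the score is uniformly within $O(K^{-0.4})$ of $F_t$, which changes $\mathcal H(v)$ by $O(K^{-0.4})\|v\|^2$.

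Take a convex combination of the two lower bounds, giving the second a small multiple of $K^{-0.3}$ as its weight. Using (5) and $\nabla^2\Pi_i\succeq I$, we obtain throughout $\mathcal B$

$$\nabla^2L\ \ge\ cK^{-0.3}\|g\|^2+\tfrac12\|\alpha\|_*^2\quad\text{in the direction }(g,\alpha). \tag{9}$$

*Step 6: the later steps are stable.* We maintain inductively that the current critical point lies in the concentric copy of $\mathcal B$ with both radii halved. This holds after Step 4 if $\Gamma$ is large. Such a point is interior to the next $\mathcal B$.

Suppose we adjoin a $\tilde d_i$ or split a cell. Let $f^\theta$ minimize $L$ on the slice of $\mathcal B$ where the new coefficient equals $\theta$. By (9), $f^0$ is the current point.

Compare $f^0$ with the reference point, with the new $\alpha_i$, if there is one, set to zero. This gives
$$\Lambda(0)\le L(\text{reference})+3K^{-3.2}+O(K^{-4}).$$
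On the other hand, (6) and (9) give
$$L\ge L(\text{reference})+\tfrac15\|\alpha-\mathbf b\|_*^2-O(K^{-3.7})\quad\text{on }\mathcal B.$$
So whenever $\Lambda(\theta)\le\Lambda(0)$, the point $f^\theta$ has $\|\alpha-\mathbf b\|_*\le5K^{-1.6}$.

For fixed $\alpha$, the conditional risk on each cell is uniformly strongly convex in the value of $g$. By (U2) and (5), its minimizer is within $O(K^{-0.45})$ of $A$. Suppose that $\Lambda(\theta)\le\Lambda(0)$ and that $f^\theta$ has $|g-A|>K^{-0.4}/2$ on some cell.

- If the cell is not being split, resetting its value lowers $L$ within the slice.
- If it is one of the two new parts, give both parts the optimal value for the other part. This produces a point of the slice $\theta=0$ with risk below $\Lambda(0)$.

Both conclusions are impossible. Thus $f^\theta$ lies in the halved set whenever $\Lambda(\theta)\le\Lambda(0)$.

By compactness and the implicit function theorem, $\Theta=\{\Lambda\le\Lambda(0)+e\}$ defines a stable step for small $e>0$. Its endpoint lies in the halved set, which closes the induction. All its states lie in $\mathcal B$, so Step 2 gives part i. ∎

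### A.4 Theorem 3.3

Normalize $\phi(0)=0$, and let $\ell_0$ be the conditional risk for uniform class probabilities. It has a nondegenerate local minimum at $0$. In this section, $\lesssim$ hides constants depending only on $\phi$ and $n$.

The predictor space will contain a heavy point $x_0$ lying in no set $S$. Write $\zeta=F(x_0)$. A step along $G_{S,a,b}$ adds $\beta(e_b-\mathbf 1/n)$ to the constant term $\zeta$, and adds $\beta(e_a-e_b)$ to the coefficient of $\mathbb 1_S$. A *run* is any sequence that Algorithm 1 can produce.

**Lemma A.2** *There is a $\beta_0>0$ such that the following holds for all small $\varepsilon_0$. Suppose that the law in use gives each $(x_0,j)$ mass at least $(1-\varepsilon_0)/n$.*

*i. If $|\zeta|,\beta\le\beta_0$, then $Q(G,\beta)\le\beta\gamma-c\beta^2$.*

*ii. Along every run, $|\zeta|+\beta\lesssim\sqrt{\varepsilon_0}$ and $\beta\lesssim\gamma$.*

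*iii. Put $\bar\omega_j(S)=\mathbb E[\mathbb 1(C=j)\omega(F_j)\mid X\in S]$. If $G_{S,a,b}$ is selected with $\beta>0$, then $\max_j\bar\omega_j(S)-\bar\omega_a(S)\lesssim\beta$.*

**Proof** At $\zeta=0$, $\beta=0$, the contribution of $x_0$ to $\partial_\beta^2Q$ is a positive multiple of $2\omega'(0)-\omega(0)<0$. The rest of the space contributes $O(\varepsilon_0)$. This proves i.

For arbitrary $\beta$, put $x=1-e^{-\beta/n}$. For small $\zeta$ and $s\ge0$, we have $\omega(\zeta_b+s)\le\omega(\zeta_b)$ and $\omega(\zeta_j-s)\ge e^{-s}\omega(\zeta_j)$. Since $1-(1-x)^{n-1}-(n-1)x\le-x^2$ for $n\ge3$, it follows that
$$Q(G,\beta)+cx^2\lesssim(|\zeta|+\varepsilon_0)x .$$
So a maximizer has $\beta\lesssim|\zeta|+\varepsilon_0$. Descent gives $\ell_0(\zeta)\lesssim\varepsilon_0$. By induction, $\zeta$ stays near zero and $|\zeta|\lesssim\sqrt{\varepsilon_0}$. Together with i, this proves ii.

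Finally, replacing $a$ by $j$ changes $Q$ by $\beta\,\mathbb P(S)\{\bar\omega_j(S)-\bar\omega_a(S)+O(\beta)\}$. This proves iii. ∎

Say that a finite bag *settles at* $f$ if every population run converges to $f$, and $f$ is a nondegenerate local minimum on the span. An *$\eta$-run* starts at zero, uses steps $\beta\le\beta_0$, and maximizes the population $Q$ over such steps to within $\eta$.

**Lemma A.3** *Suppose a finite bag settles at $f$. For every $\varepsilon>0$ there are $m_1$ and $\eta>0$ such that every $\eta$-run is within $\varepsilon$ of a run up to time $m_1$, and within $\varepsilon$ of $f$ from then on.*

**Proof** Let $U$ be the component of $\{L<L(f)+e\}$ containing $f$, with $e$ small. On $U$ we have $\gamma^2\asymp L-L(f)$, and an $\eta$-run has $\beta\lesssim\gamma+\sqrt\eta$. By (2), each step lowers $L$ by at least $c\gamma^2-\eta$. Hence $U$ is invariant for small $\eta$.

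The set of runs is compact in the product topology, and each run enters the open set $U$. So all runs have entered by a common time $m_1$. Limits of $\eta$-runs as $\eta\to0$ are runs, which gives the result. ∎

**The levels.** The predictor space is
$$\{x_0\}\ \cup\ (\Omega\cup\mathcal T_1\cup\mathcal T_2\cup\cdots)\times[0,1).$$
Each $\mathcal T_j$ is a finite set of mass $\delta_j$ with uniform labels. The second coordinate $\sigma$ is uniform and independent of the first coordinate and the label. We expand it in digits $\sigma_j\in\mathbb Z/D_j\mathbb Z$, where each $D_j$ is a power of 4. The mass outside $x_0$ will be at most $\varepsilon_0/2$.

The sets $S$ are added in finite *levels*. Level 0 consists of $\Omega\times[0,1)$. Since $f_0=0$ is critical, this bag settles at $0$.

Let $\mathcal A_j$ partition $\Omega\cup\mathcal T_1\cup\dots\cup\mathcal T_j$ into the points of the $\mathcal T_i$ and the atoms generated by the $u_l$ used up to level $j$. A *level-$j$ cylinder* fixes an atom of $\mathcal A_j$ and the first $j$ digits.

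Level $j$ adjoins a function $u=u(x)\mathbb 1_I(\sigma)$. Here $u(x)$ takes nonnegative integer values, is constant on the atoms of $\mathcal A_j$, and is supported on the *old region* $\Omega\cup\bigcup_{i<j}\mathcal T_i$. The set $I$ fixes an initial segment, possibly empty, of the first $j-1$ digits.

Let $q$ be a large power of 2. Choose $D_j$ so that exactly $q^2$ strings of $j$ digits are compatible with $I$, and label them by $y\in\mathbb F_q^2$. Assign to the atoms of $\mathcal A_j$ disjoint arcs of $\mathbb Z/D_j\mathbb Z$, of lengths $u(x)$. If $y$ labels $(s_1,\dots,s_j)$, put
$$O_y=\{(x,\sigma):\sigma_i=s_i\text{ for }i<j,\ \ \sigma_j-s_j\in\operatorname{arc}(x)\}.$$

Let $\mathcal T_j$ be uniform on the triples $(o,p^+,p^-)$, where $o\in\{1,2\}$ and $p^\pm$ are polynomials over $\mathbb F_q$ of degree at most three. Put
$$T_y^\pm=\{o=1,\ p^\pm(y_1)=y_2\}\cup\{o=2,\ p^\pm(y_2)=y_1\}.$$
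The sets of level $j$ are $S_y^+=O_y\cup T_y^+$ and $S_y^-=T_y^-$. They have measure $\delta_j/q+O(q^{-2})$, and
$$\sum_y\mathbb 1_{S_y^-}=q\mathbb 1_{\mathcal T_j},\qquad\sum_y\mathbb 1_{S_y^+}=u+q\mathbb 1_{\mathcal T_j}.$$
So the enlarged span contains $u$ and $\mathbb 1_{\mathcal T_j}$.

Let $V$ be the previous scalar span. Let $\alpha_y^\pm\in E$ be the new coefficients, and let $\theta$ be the mean of the $\alpha_y^+$. On the old region,
$$F=\Phi+\Delta,\qquad\Phi\in\theta u+\mathbf V,\qquad\Delta=\sum_y(\alpha_y^+-\theta)\mathbb 1_{O_y},\qquad\int\Delta\,d\sigma=0 .$$

Let $Y$ be the value of $F$ at a uniform point of $\mathcal T_j$, and put $\tau^2=\mathbb E|Y|^2$. Given $o$, the variable $Y$ is $\zeta$ plus a sum of $2q$ four-wise independent terms, by polynomial interpolation (Joffe, 1974). These terms sample one entry from each row, or from each column, of the two arrays $\alpha^\pm$.

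The variance of an array is at most its mean row variance plus its mean column variance. Therefore

$$\tau^2\ge|\mathbb EY|^2+\frac q2(\operatorname{Var}\alpha^++\operatorname{Var}\alpha^-),\qquad\|\Delta\|^2\le\|u\|_\infty^2\operatorname{Var}\alpha^+\le\frac{2\|u\|_\infty^2\tau^2}q. \tag{10}$$

We also have

$$\mathbb E|Y|^3\lesssim\tau^2(\tau+\max|\alpha_y^\pm|),\qquad\mathbb E\big[|Y-\alpha_y^\pm|\ \big|\ T_y^\pm\big]\lesssim\tau+|\theta|+|\zeta| . \tag{11}$$

The first bound follows by expanding the fourth moment and applying Cauchy–Schwarz. For the second, conditioning on $T_y^\pm$ fixes one term and leaves the others pairwise independent, with unchanged laws. By (10), the mean of the fixed term is within $2\tau$ of the mean of its array. The two array means sum to $(\mathbb EY-\zeta)/q$.

**Lemma A.4** *There are $c_0,\varepsilon_0>0$, depending only on $\phi$ and $n$, with the following property. Suppose that the first $j-1$ levels settle at $f$, and that there is a stable step from $f$ to $f'$ in $\mathbf V+Eu$. Suppose that $f$ and $f'$ vanish off $\Omega$ and do not depend on $\sigma$, and that $L(f)-L(f')<c_0\delta_j$.*

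*Replace $u$ by a large integer multiple. Then for every $\varepsilon>0$ there is an $m_1$ such that, for all large $q$, the first $j$ levels settle at $f'$. Each run is within $\varepsilon$ in $L^2$ of a run of the previous bag up to time $m_1$. From then on it is within $\varepsilon$, in $L^2$ on the old region, of states of the step.*

**Proof** Choose a small $\rho$, then $\tau_0\ll\rho$, then $c_0,\varepsilon_0\ll\tau_0^2$. Scale $u$ so that $|\theta|\le\tau_0$ on $\Theta$. If all coordinates of the $\alpha_y^\pm$ are at most $\rho$ and $\tau\le2\tau_0$, then (11) and Taylor's formula give

$$\mathbb E\,\ell_0(Y)\gtrsim\tau^2,\qquad\mathbb E[\nabla\ell_0(Y)\cdot Y]\gtrsim\tau^2. \tag{12}$$

In the rest of the proof, constants in $O(\cdot)$ may depend on the step but not on $q$. Let $L_1$ be the risk on the old region, so that $\Lambda(\theta)=L_1(f^\theta)$. Let $\psi_\alpha(\zeta)$ be the risk on the rest of the space. By (10), for bounded $\tau$,

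$$L(F)=L_1(\Phi)+\psi_\alpha(\zeta)+O(q^{-1/2}). \tag{13}$$

The same approximation holds for derivatives along $\mathbf V+Eu$.

Because of the mass at $x_0$, the function $\psi_\alpha$ is uniformly strongly convex on a fixed ball about zero, with an interior minimizer. For some $r>0$, the Hessian of $L_1$ is uniformly positive definite within distance $r$ of the states. Put
$$\mathcal V=L_1(\Phi)-\Lambda(\theta)+\psi_\alpha(\zeta)-\min\psi_\alpha .$$
For a small $e>0$ we establish four invariants:

- **(a)** every coordinate of every $\alpha_y^\pm$ is at most $\rho$;
- **(b)** $\tau\le\tau_0$;
- **(c)** $\theta\in\Theta$ and $\Lambda(\theta)\le\Lambda(0)+2e$;
- **(d)** $\|\Phi-f^\theta\|\le r$ and $\mathcal V\le e$.

*Invariant (a)* persists as long as $\tau,|\theta|\le\tau_0$. By (11), for large $q$,
$$\big|\bar\omega_a(S_y^\pm)-\omega(\alpha_{y,a}^\pm)/n\big|\lesssim\tau_0 .$$
If $\alpha_{y,a}^\pm\ge\rho/2$, some other coordinate is nonpositive, and its $\bar\omega$ is larger by at least $c\rho$. By part iii of Lemma A.2, coordinate $a$ is then not increased. Since $\beta\le\rho/2$, invariant (a) persists.

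*The initial period.* Fix any $m_1$. Up to that time, at most $m_1$ new sets are used, each of measure $O(1/q)$. Deleting them leaves an $\eta$-run of the previous bag, with $\eta\to0$ as $q\to\infty$. During this period $\tau\le|\zeta|+o(1)$ and $\theta=o(1)$. By Lemma A.3, we can choose $m_1$ so that, for all large $q$, the required approximation holds up to $m_1$. We can also ensure that (a)–(d) and $L(F)\le\Lambda(0)+e$ hold at time $m_1$.

*Invariants (b) and (c).* Suppose all four hold at some time $m\ge m_1$. One step changes $\tau$ by at most $\beta\le\tau_0$, and changes $\theta$ by $O(q^{-2})$. For small $e$, the sublevel set in (c) has positive distance from $\partial\Theta$. So after the step, $\tau\le2\tau_0$ and $\theta\in\Theta$. Descent, (12) and (13) then give
$$\Lambda(\theta)+c\,\delta_j\tau^2\le\Lambda(0)+2e,$$
with $c$ depending only on $\phi$ and $n$. This restores (c). It also gives $\tau^2\lesssim c_0+e/\delta_j$, which restores (b).

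*Invariant (d).* Each new learner differs from a constant learner on a set of measure $O(1/q)$. Strong convexity therefore gives, before the step,
$$\|\Phi-f^\theta\|=O(\sqrt e),\qquad\gamma=O(\sqrt e+q^{-1/2}),\qquad\mathcal V=O(\gamma+q^{-1/2}).$$
Since $\beta\lesssim\gamma$, the next $\Phi$ remains within $r$ of its state. The step changes $\Lambda(\theta)+\min\psi_\alpha$ by $O(1/q)$. By (2) and (13), the new value of $\mathcal V$ is at most $\mathcal V-c\gamma^2+O(q^{-1/2})$. For large $q$, this is below $\mathcal V$ when $\mathcal V\ge e/2$, and below $e$ otherwise.

The invariants thus hold forever. With (10), they give the approximation by states.

*Convergence.* The point $f'$ is critical on the enlarged span. Indeed, its gradient vanishes off $\Omega$ and annihilates $\mathbf V+Eu$. It annihilates $\Delta$ because $\int\Delta\,d\sigma=0$.

The iterates are bounded and $\gamma\to0$, so every limit point $F$ is critical. By (13), the gradient of $L_1$ at its $\Phi$ is $O(q^{-1/2})$. Strong convexity on the slices, and then of $\Lambda$, gives $\|\Phi-f'\|=O(q^{-1/2})$. By (12),
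$$0=\langle\nabla L(F)-\nabla L(f'),F-f'\rangle\ge c\big(\|\Phi-f'\|^2+\delta_j\tau^2+|\zeta|^2\big)-O(\|\Delta\|^2).$$
For large $q$, (10) absorbs the last term, so $F=f'$. The same estimate for the Hessian shows that $f'$ is nondegenerate. ∎

**Proof of Theorem 3.3** *The schedule.* Adding a constant on $\Omega$ and rescaling makes each $u_l$ nonnegative and integer-valued. We realize the steps of the chain in order by Lemma A.4, extending their states by zero off $\Omega$.

Call level $i$ *complete* once the current $W_l$ contains the indicators of all atoms of $\mathcal A_i$ in $\Omega$. Since $\bigcup W_l$ is an algebra, this happens after a finite number of steps, which is known before $q_i$ is chosen.

After each step of the chain, list the cylinders of the levels then complete. Adjoin their indicators one at a time, skipping those already in the span. We call these *idle* steps. Every cylinder is eventually in the span, so the span is dense.

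Take
$$\delta_j=c_0^{-1}\{\text{decrease of }L\text{ at level }j\}+2^{-j}\mu(\Omega).$$
The decreases sum to $O(\mu(\Omega))$. So the mass outside $x_0$ is at most $\varepsilon_0/2$ when $\mu(\Omega)$ is small.

*Stability in the actual span.* On $\Omega$, every direction $v$ under consideration has the form
$$v=\tilde v+\sum_{i\text{ incomplete}}\Delta_i,$$
where $\tilde v(\cdot,\sigma)$ lies in the relevant space of the chain for each $\sigma$. Since $\int\Delta_i\,d\sigma=0$, the criticality conditions of the chain carry over to the actual span. For the same reason, a new $u_l$ is not already in it.

Let $\lambda>0$ be a lower bound, relative to the $L^2$ norm, for the Hessians of the current step of the chain. The Hessian in the direction $v$ is at least
$$\frac\lambda2\|\tilde v\|^2-O(1+\lambda^{-1})\Big\|\sum\Delta_i\Big\|^2+\frac{\phi''(0)}n\|v\mathbb 1_{\Omega^c}\|^2 .$$
While level $i$ is incomplete, no later set meets $\mathcal T_i$. So (10) gives $\|\Delta_i\|^2=O(1/q_i)\|v\mathbb 1_{\mathcal T_i}\|^2$.

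Choose $q_i$ so that this factor is at most a small multiple of $2^{-i}/(1+\lambda^{-1})$, for each of the finitely many values of $\lambda$ that occur until level $i$ is complete. The Hessian is then positive definite. Hence the steps of the chain remain stable.

At an idle step, the current $f_l$ is a nondegenerate minimum on the enlarged space. The implicit function theorem supplies a stable step from $f_l$ to itself, with states arbitrarily close to $f_l$.

Apply Lemma A.4 with summable tolerances of arbitrarily small sum. Let $m_0$ be its time $m_1$ for step $l_0+1$. By induction, for every later finite bag, all iterates with $m\ge m_0$ are as close as we please, in $L^2$ on $\Omega\times[0,1)$, to states of steps $l>l_0$.

*Sampling and the infinite bag.* After constructing level $j$, take $\eta_j\le1/j$ from Lemma A.3, again with a small tolerance. Choose $N_j>N_{j-1}$ so that $M_{N_j}/N_j\ll\eta_j$. We also require that, with probability at least $1-1/j$, the empirical law of the label and the finitely many existing indicators is within a small multiple of $\min(\eta_j,\varepsilon_0)$ of the true law in total variation.

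By taking later values of $q$ large, we arrange that
$$\sum_{S\text{ of level }i}\mu(S)^3\le2^{-i}N_j^{-4}\qquad\text{for all }i>j.$$
This is possible because the left side is $O(1/q_i)$. With probability at least $1-1/N_j$, no set of a later level then contains three sample points.

The later sets used in the first $M_{N_j}$ iterations thus cover at most $2M_{N_j}$ sample points. Their total $\mu$-measure is at most $M_{N_j}/N_j$. Lemma A.2 applies to the empirical law, so all steps satisfy $\beta\le\beta_0$, and on this range the integrand of $Q$ is bounded uniformly in $F$.

Deleting the later sets therefore leaves an $\eta_j$-run of the first $j$ levels. Lemma A.3 and Markov's inequality give part iii for the sample sizes $N_j$. The same argument applies to $\mathscr P$ up to time $M_{N_j}$, and $j$ is arbitrary.

*VC dimension.* Fix $k$ points. Call level $j$ *branching* if two of the points first differ in their $j$th digit. There are fewer than $k$ such levels.

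At any level, the sets $O_y$ containing a given point correspond to one string $(s_1,\dots,s_{j-1})$ and one arc of values of $s_j$. So each level has at most $2k+1$ traces on the $k$ points.

At a non-branching level, the points in one $O_y$ share their first $j$ digits. Since the arcs are disjoint, they also share an atom of $\mathcal A_j$. The trace is then empty or equal to the trace of a cylinder. Any two cylinders are nested or disjoint, so all such levels together give $O(k)$ traces. The sets $O_y$ thus have $O(k^2)$ traces in total.

The points meet at most $k$ of the $\mathcal T_j$. For each value of $o$, the set $T_y^\pm$ is defined by an affine hyperplane in $\mathbb F_q^4$. The trace of a hyperplane is determined by at most four spanning points. So the sets $T_y^\pm$ have $O(k^9)$ traces.

The sets $S$ therefore have $O(k^{11})$ traces, with an absolute implied constant. This bounds the VC dimension. The remaining assertions hold by construction. ∎

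## References

J. M. Ball, P. J. Holmes, R. D. James, R. L. Pego, and P. J. Swart. On the dynamics of fine structure. *Journal of Nonlinear Science*, 1:17–70, 1991.

P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.

P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23:151–178, 2008.

A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2:161–162, 1974.

L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Annals of Statistics*, 15:880–882, 1987.

A. H. Li and J. Bradic. Boosting in the presence of outliers: adaptive classification with nonconvex loss functions. *Journal of the American Statistical Association*, 113:660–674, 2018.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

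H. Masnadi-Shirazi and N. Vasconcelos. On the design of loss functions for classification: theory, robustness to outliers, and SavageBoost. In *NIPS*, 2008.

I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research*, 14:437–497, 2013.

M. Neykov, J. S. Liu, and T. Cai. On the characterization of a class of Fisher-consistent loss functions and its application to boosting. *Journal of Machine Learning Research*, 17(70):1–32, 2016.

S. Park and R. L. Pego. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281, 2023.

M. Telgarsky. Boosting with the logistic loss is consistent. In *COLT*, 2013.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33:1538–1579, 2005.

H. Zou, J. Zhu, and T. Hastie. New multicategory boosting algorithms based on multicategory Fisher-consistent losses. *Annals of Applied Statistics*, 2:1290–1306, 2008.
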